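\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\title{Lower bounds on regular resolution for CNFs of small two-sided treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An incidence tree decomposition of a CNF is one-sided if the bags containing each
clause form a directed path of a rooted tree. Cal\`{\i} and Razgon proved that an
unsatisfiable CNF with $n$ variables and clauses and one-sided treewidth $k$ has a
regular resolution refutation of size $2^{O(k)}n$. We call a decomposition two-sided
if these bags still form a path, but not necessarily a directed one.

We show that the bound does not survive this relaxation. For all large $n$ and all $k$
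between a constant multiple of $(\log\log n)^2$ and $\log n$, we construct CNFs of
two-sided treewidth at most $k$ whose regular refutations have size
$n^{\Omega(k/(\log\log n)^2)}$. The same CNFs have unrestricted resolution refutations
of polynomial size. Thus the two proof systems are superpolynomially separated already
at incidence treewidth $(\log\log n)^3$.

We also determine the worst-case size of the transitional resolution of Cal\`{\i} and
Razgon. For one-sided treewidth $k$ and $p$ transitional clauses, with $k$ and $p$
larger than a constant, it is $n\cdot 2^{\Theta(p+k\log p)}$.
\end{abstract}

\section{Introduction}

An unsatisfiable CNF with $n$ variables and clauses has a regular resolution refutation
of size $2^{O(k)}n$ if its primal treewidth is $k$. An FPT bound is also known for
incidence pathwidth \cite{Ima}, and Szeider asked what happens for incidence treewidth
\cite{Dag}. Cal\`{\i} and Razgon \cite{CR} unified the two positive results by means of
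\emph{one-sided treewidth}, in which the bags containing a clause must form a directed
path of a rooted tree. They proved the bound $2^{O(k)}n$ for this parameter, and an FPT
bound when a few clauses are exempt from the requirement. They concluded that a hard
instance needs many clauses that occur in more than one branch of the tree, and
expressed the belief that an XP lower bound holds for regular resolution.

In this paper we show that \emph{two} branches per clause give a nearly XP lower bound.
We keep the requirement that every clause occupies a path, drop only the word
`directed', and call the resulting parameter \emph{two-sided treewidth}. For $k$ between
a constant multiple of $(\log\log n)^2$ and $\log n$, we construct CNFs of two-sided
treewidth at most $k$ that need regular refutations of size
\[ n^{\Omega(k/(\log\log n)^2)}. \]
Size $n^{O(k)}$ suffices for all CNFs of incidence treewidth $k$ \cite[Theorem 2]{CL},
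so the exponent is optimal up to a factor $O((\log\log n)^2)$. It follows that a bound
$f(k)n^{O(1)}$ for regular resolution, which holds with $f(k)=2^{O(k)}$ for directed
paths, requires $f(k)\geq 2^{2^{\Omega(\sqrt k)}}$ for undirected ones.

The hardness is due to regularity: our CNFs have \emph{unrestricted} refutations of
polynomial size. An unrestricted refutation can search a long clause for a true literal,
forget where it was, and search again later. A regular refutation has to remember the
location for as long as it may need that literal.

Our auxiliary result concerns \emph{transitional resolution}, introduced in \cite{CR} in
order to join refutations of two parts of a CNF that share $p$ clauses. For one-sided
treewidth $k$, the size stated in \cite[Theorem 1]{CR} is
$n\cdot2^{O(kp+\log^2p)}$, and the estimates in its proof give
$n\cdot 2^{O((k+p)\log p)}$.\footnote{The last lines of that proof state
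$n\cdot2^{O(k\log p+\log^2p)}$. This omits the factors $2^p$ of the preceding
estimates, and Theorem \ref{thm:trans} shows that they cannot all be omitted.}
We prove that the worst case is $n\cdot 2^{\Theta(p+k\log p)}$ once $k$ and $p$ exceed
a constant. The size is FPT in $k$ for $p=O(\log n)$, which extends the range
$p=O(\log n/\log\log n)$ of \cite{CR} as far as possible.

Both lower bounds use parity constraints on trees whose distant vertices are tied
together by pairs of long clauses. Several ingredients are borrowed. The parity
constraints are Tseitin's \cite{Tse}, and replacing a variable by a parity of variables
is standard \cite{BS}. Following the odd component through a read-once branching program
is as in \cite{Tse,IRSS,dCM}. Bounding the probability that a random path meets a given
node is as in \cite{BI}. The logarithmic pathwidth of trees was used against read-once
programs in \cite{Raz}. Our upper bound on transitional resolution uses the rule of
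\cite{CR} that the child with fewer transitional clauses goes first. The new ingredients
are the encoding of a tie by two clauses and the arrangement of ties on about
$\log\log n$ scales.

We turn to other related work. Cai and Li \cite{CL} give regular refutations of size
$n\cdot w^{O(k)}$ for incidence treewidth $k$ and clause length $w\geq2$. They also give
unrestricted refutations of FPT size for a weighted generalization of one-sided
treewidth. XP lower bounds in terms of incidence treewidth are known for ordered and
structured fragments of Decision DNNF \cite{CCR,CR25}. Regular resolution is subject to
neither of these restrictions. For graphs, decompositions in which every vertex occupies
a directed path or an undirected path define special treewidth \cite{Cou} and spaghetti
treewidth \cite{BKKKO}, respectively.

Regular and unrestricted resolution were separated in \cite{Goe}, and exponentially in
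\cite{AJPU,Urq,VEJN}. Padding these formulas until they have only $O(\log n)$ relevant
variables makes them easy for regular resolution. We know of no published separation at
incidence treewidth $O(\log n)$.

The paper is organized as follows. Section 2 contains the preliminaries, including the
CNFs used in both lower bounds. Section 3 treats transitional resolution, Section 4
proves the main result, and Section 5 concludes. The proofs of four lemmas are postponed
to Appendices A, B and C.

\section{Preliminaries}

\subsection{CNFs and tree decompositions}

Logarithms are binary. The \emph{size} of a CNF $\varphi$ is $|Var(\varphi)|+|\varphi|$.
An assignment is a consistent set of literals. It \emph{falsifies} a clause if it
contains the negations of all its literals. An \emph{incidence tree decomposition}
$(T,{\bf B})$ is a tree decomposition of the bipartite graph joining each clause to its
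variables. We write $B(t)$ for the bag of $t$ and, if $T$ is rooted, $T_t$ for the
subtree rooted at $t$.

\begin{definition}[{\bf One-sided and two-sided treewidth}]
An incidence tree decomposition is \emph{two-sided} if, for each clause, the nodes whose
bags contain it induce a path. It is \emph{one-sided} \cite{CR} if, moreover, $T$ is
rooted and each of these paths is directed. The \emph{two-sided} (\emph{one-sided})
\emph{treewidth} of a CNF is the least width of such a decomposition.
\end{definition}

A one-sided decomposition of a CNF of size $n$ can be made binary with $O(n)$ nodes
without increasing its width \cite[Proposition 2]{CR}.

\subsection{Regular and transitional resolution}

A \emph{read-once program} is a DAG with a single source. Each non-sink node reads a
variable and has two outgoing edges labelled with its two literals. No variable is read
twice on a path. The size of the program is its number of nodes, and $A(\pi)$ is the set
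of literals on a path $\pi$.

\begin{definition}[{\bf Regular resolution}]
A \emph{regular resolution} (RR) of $\varphi$ is a read-once program whose sinks are
labelled with clauses of $\varphi$ so that, for each source-sink path $\pi$, $A(\pi)$
falsifies the label of the sink.
\end{definition}

This is the usual branching program form of a regular refutation.

\begin{definition}[{\bf Transitional resolution \cite{CR}}]
Let some clauses of an unsatisfiable CNF $\varphi$ be declared \emph{transitional}.
A \emph{transitional resolution} of $\varphi$ is a read-once program in which each sink
has one of the following labels.
\begin{enumerate}
\item A non-transitional clause, falsified by $A(\pi)$ for each path $\pi$ from the
source to the sink.
\item A set $D$ of transitional clauses such that, for each such $\pi$, $A(\pi)$
falsifies all the clauses of $D$ and extends to an assignment satisfying
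$\varphi\setminus D$.
\end{enumerate}
\end{definition}

For a node $w$ of an RR, let $M(w)$ be the set of literals that occur on every path from
the source to $w$. The following standard fact says that a literal which is still needed
must be remembered.

\begin{proposition}\label{prop:memory}
Let $\pi_1$ be a path of an RR from the source to $w$, and $\pi_2$ a path from $w$ to a
sink labelled with $C$. Each literal of $A(\pi_1)$ whose variable occurs in $C$ belongs
to $M(w)$.
\end{proposition}

{\bf Proof.}
Let $\ell$ be such a literal. Then $\neg\ell\in C$, and the variable of $\ell$ is not
read on $\pi_2$. For any path $\pi'$ from the source to $w$, $A(\pi')\cup A(\pi_2)$
falsifies $C$. Hence $\ell\in A(\pi')$.
$\blacksquare$

\subsection{Networks and their CNFs}

\begin{definition}[{\bf Network}]
A \emph{network} $N$ consists of the following.
\begin{itemize}
\item A forest $F$ with vertex set $V$, maximum degree at most $3$, and at least three
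vertices in each component. One vertex of $V$ is distinguished.
\item Pairwise disjoint, non-empty, linearly ordered subsets of $V$, called \emph{ends}.
Their elements are \emph{ports}.
\item A partition of the ends into pairs, called \emph{links}.
\end{itemize}
A \emph{selection} $\rho$ picks one port from each end. The graph $G_\rho$ is obtained
from $F$ by adding, for each link, a \emph{link edge} between its two selected ports. We
require every $G_\rho$ to be connected.

The network has \emph{congestion} $\gamma$ if $F$ is a tree and each link can be given a
\emph{route}, so that each vertex is on at most $\gamma$ routes. Here a route is a path
of $F$ that visits the ports of each of the two ends in their order or in the reverse
order.
\end{definition}

\begin{definition}[{\bf The CNF of a network}]
For an integer $r\geq1$, the CNF $\varphi(N,r)$ has the following variables.
\begin{itemize}
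\item Each edge of $F$ has a \emph{block} of $2r+1$ variables. For $u\in V$, let
$\sigma_u$ be the sum modulo $2$ of the variables in the blocks of the edges at $u$,
plus $1$ if $u$ is the distinguished vertex.
\item Each end $P=(u_1,\dots,u_s)$ has variables $y_{P,1},\dots,y_{P,s-1}$. We put
$y_{P,0}=0$ and $y_{P,s}=1$, and write $sel(u_j)$ for $\neg y_{P,j-1}\wedge y_{P,j}$.
\item Each port $u$ has \emph{witnesses} $x_{u,b,a}$ for $b\in\{0,1\}$ and
$1\leq a\leq2^r$. We call $b$ the \emph{value} of the witness. Let $X_{P,b}$ be the
disjunction of all the witnesses of value $b$ of the ports of $P$.
\end{itemize}
The \emph{local constraints} are
\begin{enumerate}
\item $y_{P,j}\rightarrow y_{P,j+1}$ for each end $P$ and each $j$;
\item $\sigma_u=0$ for each $u$ that is not a port;
\item $\neg sel(u)\rightarrow(\sigma_u=0)$ for each port $u$;
\item $x_{u,b,a}\rightarrow sel(u)$ and $x_{u,b,a}\rightarrow(\sigma_u=b)$ for each
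witness.
\end{enumerate}
A local constraint is written as one clause, over all its variables, for each violating
assignment. In addition, each link $\{P,Q\}$ contributes the two \emph{link clauses}
\[ X_{P,0}\vee X_{Q,1},\qquad X_{P,1}\vee X_{Q,0}. \]
\end{definition}

\begin{lemma}\label{lem:easy}
The CNF $\varphi(N,r)$ is unsatisfiable and has size at most $|V|\cdot2^{O(r)}$. If $N$
has congestion $\gamma$, then $\varphi(N,r)$ has two-sided treewidth $O(r+\gamma)$ and an
unrestricted resolution refutation of size $2^{O(r+\gamma)}|V|^{O(1)}$.
\end{lemma}

Along a path of an RR, the set of vertices at which a constraint may fail gradually
shrinks. The next definition records what we need to know about this process.

\begin{definition}[{\bf Play}]
Let $\rho$ be a selection and $W\subseteq V$. A \emph{play} for $\rho$ and $W$ consists
of subsets $V=H_0\supseteq\dots\supseteq H_\tau$ and
$K_0\subseteq\dots\subseteq K_\tau$ of $V$. At time $i$, the vertices of $H_i$ are
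\emph{alive} and the others are \emph{dead}; this is their \emph{status}. The vertices of
$K_i$ are \emph{marked}, and those of $I_i=H_i\cap K_i$ are \emph{pinned}. We require the
following.
\begin{description}
\item[(P1)] $|H_\tau|=1$, and $|H_i\cap W|\geq|H_{i-1}\cap W|/2$ for all $i\geq1$.
\item[(P2)] If an edge of $F$ has exactly one endpoint in $H_i$, this endpoint is in
$I_i$.
\item[(P3)] Of the link edges between $H_{i-1}\setminus H_i$ and $H_i$, all but at most
one have an endpoint in $I_{i-1}$.
\end{description}
\end{definition}

Every play also has the following property.
\begin{description}
\item[(P4)] Suppose that $U$ is connected in $F$ and contains, at time $i$, an alive
vertex and a vertex that is dead or marked. Then $U$ contains a pinned vertex at time $i$.
\end{description}
Indeed, if $U$ has a dead vertex then (P2) applies, and otherwise the marked vertex is
pinned.

\begin{lemma}\label{lem:walk}
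Let $R$ be an RR of $\varphi(N,r)$. There are sets $J(w)\subseteq V$, one for each node
$w$ of $R$, with the following property. For every selection $\rho$ and every
$W\subseteq V$ there is a random source-sink path $w_0,\dots,w_\tau$ of $R$, accompanied
by a play for $\rho$ and $W$, such that
\begin{enumerate}
\item $I_i\subseteq J(w_i)$ for all $i$;
\item each node $w$ is visited with probability at most $2^{-r|J(w)|}$.
\end{enumerate}
\end{lemma}

Note that $J(w)$ does not depend on $\rho$. Lemmas \ref{lem:easy} and \ref{lem:walk} are
proved in Appendix A.

\section{The size of transitional resolution}

\begin{theorem}\label{thm:trans}
\begin{enumerate}
\item An unsatisfiable CNF of size $n$ and one-sided treewidth at most $k$, $k\geq1$,
with $p\geq0$ transitional clauses has a transitional resolution of size
$n\cdot2^p\cdot(2+\min(k,p))^{O(k)}$.
\item For all $k$ and $p$ larger than an absolute constant, there is an unsatisfiable CNF
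of size $n\leq p\cdot2^{O(k)}$ and one-sided treewidth at most $k$, with at most $p$
transitional clauses, whose transitional resolutions have size
$n\cdot2^{\Omega(p+k\log p)}$.
\end{enumerate}
\end{theorem}

For $p=0$, the first statement is the bound $n\cdot2^{O(k)}$ of \cite{CR} on the size of
an RR.

\subsection{Proof of Theorem \ref{thm:trans}: the upper bound}

Let $(T,{\bf B})$ be a binary one-sided decomposition of $\varphi$ of width at most $k$
with $O(n)$ nodes. The \emph{top} of a variable is the highest node containing it. The
\emph{bottom} of a clause is the lowest node containing it, which is unique by
one-sidedness. The tops of the variables of a clause lie on the path from the root to its
bottom. Let $V_t$ be the set of variables with top in $T_t$, and $\varphi_t$ the set of
clauses with bottom in $T_t$. Let $p_t$ be the number of transitional clauses in
$\varphi_t$.

Assign the variables whose tops are proper ancestors of $t$. The clauses of $\varphi_t$
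that are not yet satisfied form a \emph{task} at $t$, which we view as a CNF over $V_t$.
If $C\in\varphi_t$ has a variable $x\notin V_t$, then $x\in B(t)$ or $C\in B(t)$. So a
task is determined by the values of the assigned variables of $B(t)$ and by which clauses
of $B(t)$ are satisfied. Hence there are at most $2^{k+1}$ tasks at $t$. Tasks at
incomparable nodes have disjoint sets of variables.

The following procedure keeps a stack of tasks and a set $D$ of falsified transitional
clauses. Initially the stack holds the task at the root, and $D=\emptyset$. If the stack
is empty, the procedure stops with label $D$. Otherwise it pops a task, say at $t$. If
$p_t=0$ and the task is satisfiable, the task is discarded. In all other cases the
procedure reads the variables with top $t$. This decides each clause of the task with
bottom $t$. If a non-transitional one is falsified, the procedure stops with this label.
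Otherwise it continues as follows.
\begin{itemize}
\item If $p_t>0$, it adds the falsified clauses with bottom $t$ to $D$. It pushes the
tasks at the children $t'$ of $t$, the one with smaller $p_{t'}$ on top. Ties are broken
in a fixed way.
\item If $p_t=0$, the task at $t$ was unsatisfiable. Hence the task at some child is
unsatisfiable, and only the first such task is pushed.
\end{itemize}

Once the second case occurs, the procedure reaches a falsified non-transitional clause
without consulting $D$ or the rest of the stack. So if the stack becomes empty, each
clause is satisfied, belongs to $D$, or belongs to a discarded task. The discarded tasks
are satisfiable and have disjoint sets of unread variables. Thus the label $D$ is correct.
No variable is read twice.

Consider a moment when a task at $t$ has been popped and not discarded. The \emph{state}
consists of $t$ and this task and, if $p_t>0$, also of the stack and $D$. The rest of the
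run depends only on the state and on the values read later. Identifying equal states
therefore gives a transitional resolution with at most $2^{k+2}$ nodes per state.

If $p_t=0$, there are at most $2^{k+1}$ states at $t$. Let $p_t>0$. The nodes of the
stacked tasks are determined by $t$: they are the siblings of those nodes on the path
from $t$ to the root that are processed before their siblings. Suppose there are $g$ of
them. Going up from $t$, their values $p_{t'}$ are at least $1,2,\dots,2^{g-1}$. Together
with $\varphi_t$, they account for at least $2^g$ transitional clauses, none of which is
in $D$. Hence $g\leq\log p$, and the number of states at $t$ is at most
\[ 2^{p}\cdot2^{(k+1)(g+1)-2^g}. \]
The last exponent is negative unless $g=O(\log(k+1))$. So it is at most
$O(k\log(2+\min(k,p)))$.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm:trans}: the lower bound}

We show that a small transitional resolution for one half of a network would give a small
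RR for the whole network.

Let $s=2^g$. The forest of the network $N_g$ consists of two complete binary trees
$F_1,F_2$ of height $2g$. The leaves of each tree are indexed lexicographically by
$\{1,\dots,s\}^2$. Each leaf is an end by itself, and leaf $(i,j)$ of $F_1$ is linked to
leaf $(j,i)$ of $F_2$. The distinguished vertex is arbitrary. There is only one selection.

\begin{lemma}\label{lem:twotrees}
There is $\varepsilon>0$ such that, for all large $g$, every play on $N_g$ with $W=V$ has
a time at which more than $\varepsilon g$ vertices are pinned.
\end{lemma}

The proof is in Appendix B. Combined with Lemma \ref{lem:walk}, it shows that the random
path always contains a node that is visited with probability at most
$2^{-\varepsilon rg}$. So every RR of $\varphi=\varphi(N_g,r)$ has size at least
$2^{\varepsilon rg}$.

For $i\in\{1,2\}$, let $\varphi_i$ consist of the local constraints of $F_i$ and of the
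\emph{halves} $X_{P,b}$ of the link clauses, for the ends $P$ in $F_i$. The two halves at
a leaf force different values of its $\sigma_u$, so $\varphi_i$ is unsatisfiable.

The one-sided treewidth of $\varphi_i$ is $O(r)$. To see this, give each vertex of $F_i$
the bag of its blocks. Below each leaf attach a path with one node per witness, holding
the witness, the block of the leaf and the two halves. Put each local clause, with its
variables, in a pendant bag of its own.

Declare the $2s^2$ halves in $\varphi_1$ transitional, and let $R_1$ be a transitional
resolution of $\varphi_1$. Consider a sink labelled with a set $D$. Let
$\varphi_2^D\subseteq\varphi_2$ consist of the local clauses and the other halves of the
link clauses having a half in $D$. The CNF $\varphi_1\setminus D$ is satisfiable and shares
no variable with $\varphi_2$. As $\varphi$ is unsatisfiable, so is $\varphi_2^D$. By the
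upper bound with $p=0$, it has an RR of size $s^22^{O(r)}$. Attach this RR to the sink,
and replace each label that is a half by the whole link clause.

Doing this for all such sinks gives an RR of $\varphi$ of size $|R_1|\cdot s^22^{O(r)}$.
The size $n$ of $\varphi_1$ is at most $s^22^{O(r)}$. Hence
\[ |R_1|/n\geq2^{\varepsilon rg-O(r+g)}=2^{\Omega(rg)} \]
once $r$ and $g$ exceed a constant. Take $r=\Theta(k)$ so that the width is at most $k$,
and take the largest $g$ with $2s^2\leq p$. This gives $n\cdot2^{\Omega(k\log p)}$, which
settles the case $p\leq k\log p$.

If $p>k\log p$, take instead the transitional clauses $(x_i)$ and $(\neg x_i)$ for
$i\leq\lfloor p/2\rfloor$. Each sink label contains exactly one clause of each pair, and
so determines the assignment. Hence there are at least $2^{\lfloor p/2\rfloor}$ sinks,
while $n=O(p)$.
$\blacksquare$

\section{The main result}

\begin{theorem}\label{thm:main}
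There is a constant $c$ such that the following holds for all sufficiently large $n$ and
all $k$ with $2c(\log\log n)^2\leq k\leq\log n$. There is an unsatisfiable CNF of size at
most $n$ and two-sided treewidth at most $k$ such that
\begin{enumerate}
\item every RR of it has size at least $n^{k/(c(\log\log n)^2)}$;
\item it has an unrestricted resolution refutation of size $n^{O(1)}$.
\end{enumerate}
\end{theorem}

Taking $k=(\log\log n)^3$ gives the separation stated in the abstract. The theorem has two
further consequences.

\begin{corollary}
\begin{enumerate}
\item Fix $a\geq1$. Suppose that, for all $n$ and $k$, every unsatisfiable CNF of size $n$
and two-sided treewidth at most $k$ has an RR of size at most $f(k)n^a$. Then
$f(k)\geq2^{2^{\Omega(\sqrt k)}}$.
\item The CNFs of Theorem \ref{thm:main} have one-sided treewidth
$\Omega(k\log n/(\log\log n)^2)$.
\end{enumerate}
\end{corollary}

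{\bf Proof.}
For large $k$, take the largest $n$ with $c(a+1)(\log\log n)^2\leq k$. Theorem
\ref{thm:main} gives $f(k)n^a\geq n^{a+1}$, so $f(k)\geq n$. For the second statement,
compare the lower bound, whose exponent is at least $2$, with Theorem \ref{thm:trans} for
$p=0$.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}: informal overview}

We choose the selection at random. A node of an RR can then be unlikely for two reasons.
First, each pinned vertex costs $r$ bits of probability, by Lemma \ref{lem:walk}. Second,
a pinned vertex close to a selected port reveals information about the selection.

The tree is built recursively from long paths, called arms. The children of an arm form
chains, and neighbours in a chain are joined by many links. To cut a chain, the RR must
deal with all the links between two neighbours. For each link it may remember the
selected port, which reveals its location. Alternatively, it may kill a stretch of the arm
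around the port. A longer stretch reveals less. But to kill a stretch it must cut the
chains hanging from it, and we arrange that longer stretches carry more expensive chains.

We use $L$ scales of length. With enough links, many of them are handled on the same
scale. The information they reveal together makes up for the saving from using that scale.
The width is then of order $L^2$ times the desired exponent. One factor $L$ comes from
this pigeonhole argument, and the other from the number of chains along an arm.

\subsection{Proof of Theorem \ref{thm:main}: formal description}

Fix integers $L\geq7$ and $1\leq d\leq2^L$. Put
\[ h=6L,\quad r=2dh,\quad q=8dL+1,\quad m_l=2^{h2^l}\ \ (1\leq l\leq L),\quad m=m_L. \]
Note that $2q\leq4^L$ and $r\cdot2^{L-1}=dh2^L=d\log m$.

\begin{definition}[{\bf Arms, positions and windows}]
An \emph{arm} is a path divided into $m$ consecutive subpaths, called \emph{positions} and
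numbered $0,\dots,m-1$. Each position consists of $2q$ \emph{port vertices} followed by
$2L$ \emph{attachment vertices}.

A position is of \emph{level} $l$ if its number is a multiple of $m/m_l$. So there are
$m_l$ positions of level $l$, and for $l<L$ each of them is also of level $l+1$. The
\emph{windows of level} $l$ are obtained by dividing the arm into $m_l/2^L$ subpaths of
equal length. Each of them contains $2^L$ positions of level $l$. The windows of level
$l+1$ refine those of level $l$.
\end{definition}

\begin{definition}[{\bf The network $N_{L,d}$}]
Start with a \emph{root arm} of \emph{rank} $2^L+2$, whose first vertex is distinguished.
An arm of rank $\nu\leq0$ has no children. An arm of rank $\nu>0$ has, for each
$1\leq l\leq L$, two \emph{chains of level} $l$. Such a chain consists of one child arm of
rank $\nu-2^l$ for each position of level $l$, in the order of these positions. The first
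vertex of the child is joined to the attachment vertex of that position reserved for this
chain. This defines the tree $F$.

Any two consecutive arms $X,Y$ of a chain are joined by $q$ links. One end of the $j$-th
link consists of the $j$-th port vertices of all the positions of $X$. The other consists
of the $(q+j)$-th port vertices of all the positions of $Y$. Ends are ordered along their
arms.
\end{definition}

The \emph{subtree} of an arm consists of the arm and all its descendant arms.

\begin{lemma}\label{lem:size}
The network $N_{L,d}$ has at most $m^7$ vertices and congestion $O(dL^2)$.
\end{lemma}

{\bf Proof.}
All ranks exceed $-2^L$. We claim that the subtree of an arm of rank $\nu$ has at most
$2^{2h(\nu+2^L)}$ arms. This is clear for $\nu\leq0$. For $\nu>0$, by induction, the number
is at most
\[ 1+2\sum_l m_l\,2^{2h(\nu-2^l+2^L)}
   =1+2^{2h(\nu+2^L)}\sum_l\frac{2}{m_l}\leq2^{2h(\nu+2^L)}. \]
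So there are at most $m^42^{4h}\leq m^5$ arms, each with $m(2q+2L)\leq m^2$ vertices.

The route of a link between $X$ and $Y$ consists of $X$, $Y$ and the part of their parent
between them. A vertex of an arm is on at most $2q$ routes of links of this arm, and on at
most $2q$ routes for each of its $2L$ chains.
$\blacksquare$

Next we measure what a set of vertices reveals about the selection.

\begin{definition}[{\bf Zones and bonuses}]
A \emph{zone of level} $l$ is a window of level $l$ together with the subtrees of all the
children attached to it. Let $\rho$ be a selection, $J\subseteq V$, and $P$ an end on an
arm $X$. For each $l$, consider the zone of level $l$ of $X$ that contains the selected
port of $P$. The \emph{bonus} $b_\rho(P,J)$ is $h2^{l-1}$ for the largest $l$ such that
this zone meets $J$, and is $0$ if there is no such $l$. Put
$b_\rho(J)=\sum_Pb_\rho(P,J)$.
\end{definition}

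Bonuses do not decrease when $J$ grows.

\begin{lemma}\label{lem:moment}
If $|J|<2^{L-1}$ and $\rho$ is uniformly random, then $\mathbb E\,2^{b_\rho(J)}\leq e$.
\end{lemma}

{\bf Proof.}
The $m_l/2^L$ zones of level $l$ of an arm are disjoint, and each is equally likely to
contain the selected port of a given end $P$ on this arm. So the zone containing it meets
$J$ with probability at most $4^L/m_l$. Since $2^{h2^{l-1}}=\sqrt{m_l}$,
\[ \mathbb E\,2^{b_\rho(P,J)}\leq1+\sum_l4^Lm_l^{-1/2}\leq1+2\cdot4^L2^{-h}. \]
The bonus of $P$ is $0$ unless the subtree of its arm meets $J$. Ranks drop by at least
$2$ from parent to child, so a vertex lies in the subtrees of at most
$2^{L-1}+2\leq2^L$ arms. Hence only a fixed set of at most $q4^L$ ends can contribute.
Their selected ports are independent. Therefore the expectation is at most
$\exp(2q\cdot16^L2^{-h})=\exp(2q/4^L)\leq e$.
$\blacksquare$

A \emph{segment} is a set of consecutive arms of a chain. Its \emph{rank} is the common
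rank of these arms, which is at most $2^L$. Its \emph{body} is the union of their
subtrees. In a play for $\rho$, the segment is \emph{split} at time $i$ if one of these
subtrees is wholly dead and another is wholly alive. The \emph{score} of a body $U$ at time
$i$ is
\[ S_i(U)=r\,|I_i\cap U|+\sum_{P\subseteq U}b_\rho(P,I_i), \]
where $P$ ranges over ends. The following lemma is the combinatorial core of the proof. It
is proved in Appendix C.

\begin{lemma}\label{lem:key}
Consider a play on $N_{L,d}$ in which fewer than $2^{L-1}$ vertices are pinned at each
time. If a segment of rank $\nu$ with body $U$ is split at time $i$, then
$S_j(U)\geq\max(1,dh\nu)$ for some $j\leq i$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Every RR of $\varphi(N_{L,d},r)$ has at least $m^d/e$ nodes.
\end{lemma}

{\bf Proof.}
Let $W$ contain one vertex from each position of level $1$ of the root arm. We first show
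that every play for any $\rho$ and this $W$ has a time $j$ with
\begin{equation}\label{eq:rich}
r|I_j|+b_\rho(I_j)\geq d\log m.
\end{equation}
This is immediate if $|I_j|\geq2^{L-1}$ for some $j$, so assume otherwise. Let $i$ be the
first time with $|H_i\cap W|\leq m_1/2$. By (P1), this time exists and
$|H_i\cap W|>m_1/4\geq2^{L-1}$. The positions of the root arm, each taken with the subtrees
attached to it, are disjoint connected sets. By (P4), fewer than $2^{L-1}$ of them contain
vertices of both statuses. So some position of level $1$ is wholly dead together with its
subtrees, and another is wholly alive together with its subtrees. Hence a chain of level
$1$ of the root arm is split at time $i$. Its rank is $2^L$, and Lemma \ref{lem:key} gives
(\ref{eq:rich}).

Now choose $\rho$ uniformly, and then choose the path of Lemma \ref{lem:walk}. Call a node
$w$ \emph{rich} if $r|J(w)|+b_\rho(J(w))\geq d\log m$. For a fixed $w$, this event depends
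only on $\rho$. By (\ref{eq:rich}) and $I_j\subseteq J(w_j)$, the path always visits a rich
node.

Fix $w$ and let $J=J(w)$. If $|J|\geq2^{L-1}$, then $w$ is visited with probability at most
$2^{-r|J|}\leq m^{-d}$. Otherwise, by Lemma \ref{lem:moment} and Markov's inequality, $w$
is rich with probability at most $e\,m^{-d}2^{r|J|}$. For each $\rho$, it is visited with
probability at most $2^{-r|J|}$. In both cases, the probability that $w$ is rich and
visited is at most $e\,m^{-d}$. Summing over $w$ proves the lemma.
$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:main}.}
We have $2^r\leq m^2$. By Lemmas \ref{lem:easy} and \ref{lem:size}, there are constants
$c_1,c_2\geq1$ such that $\varphi(N_{L,d},r)$ has size at most $m^{c_1}$ and two-sided
treewidth at most $c_2dL^2$. It also has a resolution refutation of size
$2^{O(dL^2)}m^{O(1)}$. Put $c=12c_1c_2$.

Given $n$, take the largest $L$ with $m^{c_1}\leq n$. Since $\log m=6L2^L$, we have
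$L\leq\log\log n$ and $m\geq n^{1/(3c_1)}$. Put $d=\lfloor k/(c_2L^2)\rfloor$. Then
$d\geq1$, and so $d\geq k/(2c_2L^2)$. Also $k\leq\log n\leq18c_1L2^L$, so $d\leq2^L$ for
large $n$.

The resulting CNF has size at most $n$ and two-sided treewidth at most $k$. It has a
resolution refutation of size $2^{O(k)}n^{O(1)}=n^{O(1)}$. By Lemma \ref{lem:lower}, each
RR of it has size at least
\[ m^d/e\geq m^{d/2}\geq n^{k/(12c_1c_2L^2)}\geq n^{k/(c(\log\log n)^2)}. \]
$\blacksquare$

\section{Conclusion}

The single-exponential bound of \cite{CR} depends on the direction of the clause paths.
With undirected paths, regular resolution needs at least a doubly exponential dependence on
$\sqrt k$, even on CNFs that are easy for unrestricted resolution. Within the one-sided
class, the cost of transitional clauses is now known up to a constant factor in the
exponent.

Our lower bound needs $k=\Omega((\log\log n)^2)$, so it does not exclude an FPT bound. Two
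questions about two-sided treewidth remain. The first is whether both factors
$\log\log n$ in Theorem \ref{thm:main} are necessary. The second is whether
\emph{unrestricted} resolution has refutations of size $2^{O(k)}n^{O(1)}$ for all
unsatisfiable CNFs of two-sided treewidth $k$. The CNFs constructed here do not rule this
out.

\appendix

\section{Properties of the CNF of a network}

\subsection{Proof of Lemma \ref{lem:easy}}

Each vertex gives rise to $2^{O(r)}$ variables and to $2^{O(r)}$ constraints on $O(r)$
variables each. This gives the bound on the size.

Suppose that an assignment satisfies the CNF. In each end $P$, exactly one port $u$
satisfies $sel(u)$. Write $\sigma_P$ for its $\sigma_u$. All the vertices that are not
selected ports have $\sigma_u=0$. A true witness in $X_{P,b}$ forces $\sigma_P=b$. So the
two clauses of a link $\{P,Q\}$ force $\sigma_P=\sigma_Q$, and $\sum_u\sigma_u=0$ modulo
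$2$. But this sum is $1$, because each block is counted twice and one vertex is
distinguished. Hence the CNF is unsatisfiable.

From now on, let $N$ have congestion $\gamma$.

\medskip
{\bf The decomposition.}
Start with the tree $F$. Put each block in the bags of the two endpoints of its edge. Put
each link clause in all the bags of its route. For an end $P=(u_1,\dots,u_s)$, put $y_{P,j}$
in all the bags on the path from $u_j$ to $u_{j+1}$. These bags have size $O(r+\gamma)$.

For each port $u$, choose an edge $uv$ of the route of its link. Subdivide this edge, next
to $u$, with one node per witness of $u$. The bag of such a node consists of the witness,
the variables of $B(u)$, and the link clauses whose routes use $uv$. If $v$ also subdivides
this edge, its nodes are placed next to $v$.

Now each link clause occupies its subdivided route and shares a bag with each of its
witnesses. The variables of each local clause lie together in some bag. Attach to that bag
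a new leaf holding the clause and its variables. The result is a two-sided decomposition of
width $O(r+\gamma)$.

\medskip
{\bf The refutation.}
Call a derivation \emph{short} if it has $2^{O(r)}|V|^{O(1)}$ steps. We allow weakening,
which can be eliminated without increasing the size. For a link $e=\{P,Q\}$, put
$X_{e,b}=X_{P,b}\vee X_{Q,b}$.

First, $\neg x\vee\neg x'$ has a short derivation for all $x\in X_{e,0}$ and
$x'\in X_{e,1}$. There are three cases.
\begin{itemize}
\item If $x$ and $x'$ belong to the same port $u$, use the two constraints on $\sigma_u$.
\item If they belong to different ports $u_i,u_j$ of one end $P$, with $i<j$, use the
constraints on $sel$ and the implications from $y_{P,i}$ to $y_{P,j-1}$.
\item Otherwise, say $x\in X_{P,0}$ and $x'\in X_{Q,1}$. Use the first two cases to resolve
away all the literals of the link clause $X_{P,1}\vee X_{Q,0}$.
\end{itemize}

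Let $\psi$ be the CNF with the local constraints 1--3, a new variable $z_e$ for each link
$e$, and the constraint $sel(u)\rightarrow(\sigma_u=z_e)$ for each port $u$ of $e$. It is
unsatisfiable by the parity argument above. Its primal treewidth is $O(r+\gamma)$: use the
bags on $F$, with $z_e$ in place of the clauses of $e$. So $\psi$ has a refutation of size
$2^{O(r+\gamma)}|V|$. In this refutation, replace each literal asserting $z_e=b$ by
$X_{e,b}$. It remains to repair the steps on the variables $z_e$ and the initial clauses
containing them.

A step on $z_e$ must now derive $C\vee C'$ from $C\vee X_{e,0}$ and $C'\vee X_{e,1}$. For
each $x'\in X_{e,1}$, derive $C\vee\neg x'$ using the clauses $\neg x\vee\neg x'$. Then
resolve these clauses with $C'\vee X_{e,1}$. This derivation is short.

An initial clause containing $z_e$ has become $C\vee X_{e,b}$. Here the negation of $C$ says
that a port $u$, say of $P$, is selected and that its blocks have specified values giving
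$\sigma_u=b$. For each $x\in X_{P,1-b}$, the clause $C\vee\neg x$ has a short derivation.
If $x$ belongs to $u$, use the constraint on $\sigma_u$, and otherwise use the implications
between the $y_{P,j}$. Resolving these clauses with $X_{P,1-b}\vee X_{Q,b}$ gives
$C\vee X_{Q,b}$, which is a subclause of $C\vee X_{e,b}$.
$\blacksquare$

\subsection{Proof of Lemma \ref{lem:walk}}

Let $J(w)$ be the set of vertices $u$ such that $M(w)$ assigns the whole block of an edge at
$u$, or contains a witness of $u$ positively.

Fix $\rho$ and $W$. Associate a bit $z_e$ with each edge of $G_\rho$. The \emph{equation} of
a vertex says that the bits of its edges sum to $1$ modulo $2$ if the vertex is
distinguished, and to $0$ otherwise.

We \emph{fix} these bits one at a time. After substituting the fixed bits, call a component
of the graph of unfixed edges \emph{odd} if the right-hand sides of its equations sum to
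$1$. We maintain that there is exactly one odd component, and its vertex set is $H$.
Initially $H=V$, since $G_\rho$ is connected. An edge $e$ is fixed as follows.
\begin{itemize}
\item If $e$ is not a bridge of the graph of unfixed edges, either value keeps the
invariant, with the same $H$. We use $0$ unless stated otherwise.
\item If $e$ is a bridge outside $H$, we use the value that makes both sides even.
\item If $e$ is a bridge of $H$, either side can be made the odd one. We choose a side
containing at least half of $H\cap W$.
\end{itemize}

\medskip
{\bf The random path.}
For each selected port $u$, choose $a_u\in\{1,\dots,2^r\}$ uniformly and independently. The
witnesses $x_{u,0,a_u}$ and $x_{u,1,a_u}$ are \emph{active}. Starting from the source, with
no vertex marked, answer the variables read by $R$ as follows.
\begin{enumerate}
\item The variables $y_{P,j}$ get the values that encode $\rho$. Inactive witnesses get $0$.
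\item A variable of the block of $e$ gets a fresh random bit, unless it is the last unread
variable of this block. In that case fix $e$, answer so that the block has parity $z_e$, and
mark both endpoints of $e$.
\item For an active witness $x_{u,b,a_u}$, let $e$ be the link edge at $u$. If $e$ is
unfixed and is a bridge, fix it. If $e$ is unfixed and is not a bridge, fix $z_e=b$ and mark
$u$. In all cases, answer $1$ exactly when $z_e=b$.
\end{enumerate}
Let $w_i$ be the node reached after $i$ answers. Let $H_i$ and $K_i$ be the odd component
and the set of marked vertices at that time.

\medskip
{\bf Critical assignments.}
Let $u\in H_i$. The equations of a connected graph are solvable whenever their right-hand
sides sum to $0$. So the bits fixed by time $i$ extend to all the edges in such a way that
only the equation of $u$ fails.

Extend the first $i$ answers to a total assignment $\alpha_u$ accordingly. Follow rule 1,
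give each block the parity $z_e$, and make an active witness true exactly when its value is
the bit of its link edge. This is possible because the block of an unfixed edge has an
unread variable, and the active witnesses of an unfixed link edge are unread.

The assignment $\alpha_u$ satisfies all the link clauses and violates exactly one local
constraint. If $u$ is not a selected port, this is its constraint of type 2 or 3. Otherwise
it is $x_{u,z_e,a_u}\rightarrow(\sigma_u=z_e)$, where $e$ is the link edge at $u$. So
$\alpha_u$ falsifies exactly one clause $C_u$. The block variables of $C_u$ are exactly
those of the edges of $F$ at $u$. As each component of $F$ has at least three vertices,
distinct vertices $u$ give distinct clauses $C_u$.

\medskip
{\bf The sets form a play.}
The label of $w_\tau$ is falsified by $\alpha_u$ for every $u\in H_\tau$, so $|H_\tau|=1$.
The rest of (P1) holds by the choice of sides. An edge of $F$ leaving $H_i$ is fixed, so its
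endpoints are marked. This gives (P2).

A link edge between $H_{i-1}\setminus H_i$ and $H_i$ is fixed by time $i$, and at most one
edge is fixed in step $i$. Suppose it was fixed in a step $j<i$. Both its endpoints are in
$H_{i-1}\subseteq H_j$, so it was not a bridge. Hence one of its endpoints was marked, and
this endpoint is in $I_{i-1}$. This gives (P3).

\medskip
{\bf The first statement.}
Let $u\in I_i$. The path of $R$ that follows $\alpha_u$ begins with the first $i$ steps of
the random path and ends at a sink labelled with $C_u$. Since $u$ is marked, these steps
either read a whole block at $u$, or read $x_{u,z_e,a_u}$ with answer $1$. In both cases the
variables concerned occur in $C_u$. By Proposition \ref{prop:memory}, $u\in J(w_i)$.

\medskip
{\bf The second statement.}
Suppose that $M(w)$ assigns $f$ whole blocks and contains positive witnesses of $f'$ ports.
Then $|J(w)|\leq2f+f'$. If the path visits $w$, its answers include $M(w)$.

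This requires each of the $f'$ ports to be selected and to have a prescribed $a_u$, which
has probability at most $2^{-rf'}$. It also requires that $2r$ fresh bits are drawn for each
of the $f$ blocks and that all of them agree with $M(w)$. Given the indices $a_u$ and the
earlier answers, each such bit agrees with probability $1/2$. So $w$ is visited with
probability at most $2^{-rf'-2rf}\leq2^{-r|J(w)|}$.
$\blacksquare$

\section{Proof of Lemma \ref{lem:twotrees}}

Suppose that at most $\beta=\lfloor\varepsilon g\rfloor$ vertices are pinned at each time.
We estimate the number of distinct values of $|H_i|$ from above and from below.

By (P2), at most $3\beta$ edges of $F$ leave $H_i$. So $|H_i|$ is a signed sum of at most
$3\beta+2$ sizes of rooted subtrees: one for each such edge and one for each alive root.
There are $2g+1$ possible sizes, and hence $4g+2$ possible terms. Therefore $|H_i|$ takes at
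most
\[ \binom{4g+3\beta+4}{3\beta+2}\leq2^{g/2} \]
values, if $\varepsilon$ is a small enough constant and $g$ is large.

A \emph{row} is a subtree of $F_1$ or $F_2$ rooted at depth $g$. Each tree has $s$ rows with
$2s-1$ vertices each, and $s-1$ other vertices. So $|V|=4s^2-2$. Every row of $F_1$ is
joined to every row of $F_2$ by a link edge.

Consider a step $i$ with $|H_{i-1}|\geq0.9|V|$, and put $Z=H_{i-1}\setminus H_i$. Call a row
\emph{clean} if it has no pinned vertex at times $i-1$ and $i$. All but at most $2\beta$
rows are clean. By (P4), a clean row lies inside $Z$, inside $H_i$, or outside $H_{i-1}$. At
most $0.4s$ rows lie outside $H_{i-1}$. So each tree has at least $0.6s-2\beta>\beta+1$
clean rows inside $H_{i-1}$. By (P3), at most $\beta+1$ link edges join $Z$ to $H_i$.

Suppose that $Z$ contains a clean row of one tree. Then $H_i$ contains at most $\beta+1$
clean rows of the other tree. So $Z$ contains a clean row of the other tree too, and $H_i$
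contains at most $\beta+1$ clean rows of each tree. This gives $|H_i|=O(gs)$. But (P1) gives
$|H_i|\geq0.45|V|$, a contradiction for large $g$.

Hence $Z$ meets no clean row, and $|Z|\leq(4\beta+2)s$. To fall from $|V|$ to below
$0.9|V|$, the number $|H_i|$ must therefore take $\Omega(s/g)$ distinct values. As $s=2^g$,
this exceeds $2^{g/2}$ for large $g$, a contradiction.
$\blacksquare$

\section{Proof of Lemma \ref{lem:key}}

Call a position \emph{pure} at a given time if all its vertices, and all the vertices of the
subtrees attached to it, have the same status. We use three observations.
\begin{description}
\item[(O1)] At each time, an arm has fewer than $2^{L-1}$ impure positions, by (P4). In
particular, each window of level $l$ contains a pure position of level $l$.
\item[(O2)] If $S_j(U)>0$, then the body $U$ contains a vertex pinned at time $j$, because
the zones of the ends in $U$ lie in $U$. This vertex is marked at all later times.
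\item[(O3)] If $U'\subseteq U$ are bodies, then $S_j(U)$ equals $S_j(U')$ plus the
contributions of the pinned vertices and the ends in $U\setminus U'$.
\end{description}
We proceed by induction on $\nu$.

\subsection{Non-positive rank}

Let $\nu\leq0$. It suffices to find a vertex of $U$ pinned at some time $j\leq i$. Suppose
there is none. By (P4), at each time up to $i$, each arm of the segment is wholly alive or
wholly dead. As the segment is split, it has neighbouring arms $X$ and $Y$ with $X$ dead and
$Y$ alive at time $i$.

All the vertices of $X$ die in one step $j\leq i$. So the $q\geq2$ link edges between $X$
and $Y$ join $H_{j-1}\setminus H_j$ to $H_j$. By (P3), $U$ has a pinned vertex at time
$j-1$, a contradiction.

\subsection{Positive rank, some arm is divided}

Let $\nu>0$. Call an arm \emph{divided} at a given time if it has a pure dead position and a
pure alive position, both of level $1$. Suppose that an arm $X$ of the segment is divided at
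a time $i'\leq i$.

Both chains of level $1$ of $X$ are split at time $i'$. Let $U_1$ and $U_2$ be their bodies.
By induction, there are times $j_1,j_2\leq i'$ with
\[ S_{j_1}(U_1),\ S_{j_2}(U_2)\ \geq\ \max(1,dh(\nu-2)). \]
We may assume that $j_1\leq j_2$.

The set $X\cup U_1$ is connected in $F$. At time $j_2$ it has a marked vertex, by (O2). It
also has an alive vertex, since $X$ has one at time $i'\geq j_2$. By (P4), it has a pinned
vertex at time $j_2$, and this vertex is outside $U_2$. By (O3),
\[ S_{j_2}(U)\geq dh(\nu-2)+r=dh\nu. \]

\subsection{Positive rank, no arm is divided}

Now let $\nu>0$, and suppose that no arm of the segment is divided at any time up to $i$. At
each such time, define the \emph{colour} of an arm of the segment as the common status of
its pure positions of level $1$. By (O1) and $m_1\geq2^L$, for any two times some position
of level $1$ is pure at both. So a colour cannot change from dead to alive.

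As the segment is split, it has neighbouring arms $X$ and $Y$ whose colours at time $i$ are
dead and alive, respectively. Let $t$ be the first time at which the colour of $X$ is dead.
Then $1\leq t\leq i$, and the colour of $Y$ at time $t$ is alive.

Call an end on $X$ or $Y$ \emph{exposed} at a given time if its selected port is pinned, or
has a status different from the colour of its arm. Consider a link between $X$ and $Y$, with
selected ports $u\in X$ and $v\in Y$.
\begin{itemize}
\item If $u$ is dead at time $t-1$, its end is exposed at time $t-1$.
\item If $u$ is alive at time $t$, or $v$ is dead at time $t$, the corresponding end is
exposed at time $t$.
\item Otherwise $u\in H_{t-1}\setminus H_t$ and $v\in H_t$. By (P3), all but at most one of
these links have an end exposed at time $t-1$.
\end{itemize}
So there is a time $t^*\in\{t-1,t\}$ at which at least $(q-1)/2=4dL$ ends are exposed.

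Let $P$ be such an end. Let $W_1(P)\supseteq\dots\supseteq W_L(P)$ be the windows containing
its selected port. By (O1), we can choose in each $W_l(P)$ a position of level $l$ that is
pure at time $t^*$. Let $\chi_l$ be its status. Thus $\chi_1$ is the colour of the arm. The
\emph{type} of $P$ is the least $l<L$ with $\chi_l\neq\chi_{l+1}$, or $L$ if there is no
such $l$. There is a set $\mathcal P$ of $4d$ exposed ends of the same type $l$.

\medskip
{\bf The case $l=L$.}
Let $P\in\mathcal P$. Then $\chi_L$ is the colour of the arm. As $P$ is exposed, either its
selected port is pinned or $W_L(P)$ contains vertices of both statuses. In either case
$W_L(P)$ contains a pinned vertex at time $t^*$, using (P4) in the second case. So the bonus
of $P$ is $h2^{L-1}$. Since $\nu\leq2^L$,
\[ S_{t^*}(U)\geq4d\cdot h2^{L-1}\geq dh\nu. \]

\medskip
{\bf The case $l<L$.}
Let $P\in\mathcal P$. Positions of level $l$ are also of level $l+1$. So at time $t^*$ the
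window $W_l(P)$ contains a pure dead position and a pure alive position, both of level
$l+1$. Take one chain of level $l+1$ of the arm of $P$. Its arms attached to $W_l(P)$ form a
segment that is split at time $t^*$. Let $U_P$ be the body of this segment. By induction,
there is $j_P\leq t^*$ with
\[ S_{j_P}(U_P)\geq\max(1,dh(\nu-2^{l+1})). \]
Choose $Q\in\mathcal P$ with the largest $j_Q$, and put $j=j_Q$.

For each $P\in\mathcal P$, the set $W_l(P)\cup U_P$ is connected in $F$. At time $j$ it has
a marked vertex, by (O2) and $j_P\leq j$. It has an alive vertex, since $W_l(P)$ has one at
time $t^*\geq j$. By (P4), it has a pinned vertex at time $j$. This set lies in the zone of
$W_l(P)$, so $b_\rho(P,I_j)\geq h2^{l-1}$.

The ends of $\mathcal P$ lie on $X$ and $Y$, and hence in $U\setminus U_Q$. By (O3),
\[ S_j(U)\geq dh(\nu-2^{l+1})+4d\cdot h2^{l-1}=dh\nu. \]
This completes the induction.
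$\blacksquare$

\end{document}
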